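# An oracle stopping rule for the Richardson–Lucy iteration in mildly ill-posed deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we construct a stopping rule for the Richardson–Lucy algorithm which estimates from the photon counts how the reconstruction error varies along the iteration. We work on the $d$-dimensional torus with a strictly positive, possibly space-variant blur of known finite order $p>d$, and we measure the error by the Kullback–Leibler divergence in the object space. Uniformly over the objects of bounded entropy, and with no smoothness or source condition, we prove a high-probability oracle inequality whose leading constant is arbitrarily close to one. For a given accuracy and confidence, the remainder is inversely proportional to the number of photons. With slowly varying parameters, the ratio between the selected error and the best error tends to one in probability for every non-constant object of finite entropy. Finally, for convolutions, we exhibit a sequence of objects on which any rule that is asymptotically optimal for the predictive error misses the best reconstruction error by a fixed factor.

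*Keywords:* Richardson–Lucy algorithm, Poisson data, Stopping rule, Oracle inequality, Inverse problems

## 1. Introduction

The Richardson–Lucy (RL) method was introduced in [1, 2] for restoring blurred images, and it coincides with the expectation maximization algorithm of emission tomography [3]. It is a standard tool for photon counting data. Its iterates first approach the object and then amplify the noise, so that the number of iterations determines the quality of the result. The usual ways of choosing this number operate in the data space. Some test whether the residual is compatible with Poisson noise [4, 5]. Others estimate the predictive error, by splitting the counts [6] or by a Stein-type formula [7]. The theory in infinite dimension mainly concerns monotonicity and weak convergence, with exact or deterministically perturbed data (see [8, 9, 10]). To our knowledge, no published rule is known to attain the reconstruction error of the best RL iterate, even up to a constant factor.

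More is known for Gaussian noise. For linear filters, unbiased risk estimation in the singular basis gives oracle inequalities with constant close to one [11]. Residual-based rules give oracle bounds up to constants for the Landweber method [12] and optimal rates for conjugate gradients [13], in a range that depends on the dimension. Risk estimates in the object space have also been used for nonlinear iterations [14]. Our starting point is the observation of Benvenuto and Campi [15], related to the monotone error rule [16], that the increments of the Landweber reconstruction error depend on the object only through the exact data, and can therefore be estimated. In their experiments the resulting rule comes closer to the best iterate than the rules based on the predictive risk.

In this paper we show that this idea leads to the best iterate of the RL method. For RL the increments do depend on the object, but only through a term of third order. We estimate the other terms on a pilot run, by holding out a small fraction of the photons, and we apply the selected index $\hat k$ to the run on all $n$ photons. For a periodic, strictly positive blur of order $p>d$, we prove that with probability at least $1-C\exp(-\kappa^c)$

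$$D(x^*,x_{\hat k})\le(1+C\varepsilon)\min_{k\ge0}D(x^*,x_k)+C\frac{\kappa^2}{n}.\tag{1}$$

Here $D$ is the Kullback–Leibler divergence, $\kappa\le\sqrt n$ is a sufficiently large number of burn-in steps, and $\varepsilon$ can be as small as a fixed negative power of $\kappa$. The constants depend on the object $x^*$ only through a bound on its entropy. Thus $x^*$ may be discontinuous or unbounded, and it may vanish on large regions. The proof rests on a stability estimate for the RL map and on a lower bound for its noise amplification.

Section 2 contains the setting, the rule and the proof of (1). Section 3 shows that, for convolutions, optimality for the predictive error is incompatible with (1). Section 4 discusses the scope of the results.

## 2. A stopping rule based on the reconstruction error

Let $\mathbb T=(\mathbb R/\mathbb Z)^d$ and $(Ax)(z)=\int a(z,\theta)x(\theta)\,d\theta$, with $a$ continuous on $\mathbb T\times\mathbb T$. We fix $p>d$, and we denote by $H^s$ the Sobolev spaces and by $B$ the Besov space $B^p_{1,\infty}(\mathbb T)$. We assume throughout that

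* **(A1)** $a\ge a_0>0$ and $\int a(z,\theta)\,dz=1$;
* **(A2)** $\|a(\cdot,\theta)\|_B$ and $\|a(z,\cdot)\|_B$ are bounded uniformly in $\theta$ and $z$;
* **(A3)** $\|Af\|_2$ and $\|f\|_{H^{-p}}$ are equivalent norms on $L^2$.

These conditions hold for the convolution with a positive density $h\in B$ such that $|\hat h(\nu)|\ge c(1+|\nu|)^{-p}$. Examples are the periodized Matérn kernels of order $p>d$, including the exponential profile $e^{-|z|}$, for which $p=d+1$. They also hold for $h(z-T(\theta))$ when $T$ is a smooth diffeomorphism.

The object $x^*$ is a probability density with $\int x^*\log x^*\le E$, and $y^*=Ax^*$. Conditionally on their total count $n$, Poisson data consist of $n$ independent photon positions with density $y^*$. Let $y$ be their empirical measure. The RL iteration is

$$x_0=1,\qquad x_{k+1}=x_k\,A^T\Big(\frac{y}{Ax_k}\Big)=x_k(1+g_k),\qquad g_k=A^Tr_k,\quad r_k=\frac{y}{Ax_k}-1 .$$

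Here $A$ and $A^T$ also act on signed measures, for which $\|\cdot\|_1$ is the total variation. We put

$$\mu_k=Ax_k,\qquad e_k=\mu_k-y^*,\qquad \xi=y-y^*,\qquad D(u,v)=\int u\log\frac uv,\qquad D_k=D(x^*,x_k),$$

so that $r_k=(\xi-e_k)/\mu_k$ and $D_0\le E$. The iterates are positive continuous densities. The functions $y^*$, $\mu_k$ and $1+g_k$ lie between two positive constants, and hence $D(y^*,\mu_k)\asymp\|e_k\|_2^2$. A superscript $0$ refers to the iteration with exact data $y=y^*$.

We begin with the counterpart of Theorem 1 in [15].

**Theorem 1. Error increments.** *With $\phi(t)=t-\log(1+t)$, we have*

$$D_{k+1}-D_k=D(x_k,x_{k+1})+\langle r_k,Ax_k-y^*\rangle+\langle x^*-x_k,\phi(g_k)\rangle.\tag{2}$$

PROOF. The l.h.s. equals $-\langle x^*,g_k\rangle+\langle x^*,\phi(g_k)\rangle$. Since $\langle x_k,g_k\rangle=0$, we have $-\langle x^*,g_k\rangle=\langle r_k,e_k\rangle$ and $\langle x_k,\phi(g_k)\rangle=D(x_k,x_{k+1})$. $\square$

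To obtain a rule, we drop the last term of (2), replace $y^*$ by independent data, and remove the high frequencies. Define

$$L_k=\min\{k^{1/(2p)},n^{1/(2p+d)}\},\qquad M_k=L_k^{1+d/p},\qquad\gamma=\frac{d(p-d)}{2p}.$$

Let $P_M$ be the Fourier multiplier $\chi(\nu/M)$, where $\chi\in C_c^\infty(\mathbb R^d)$ is real, even and equal to 1 on the unit ball. The positive constants $c,C,\kappa_0$ depend only on $d,p,E,\chi$ and the constants in (A1)–(A3); $c$ and $C$ may change from line to line. The rule has two parameters, an integer $\kappa$ and a number $\varepsilon$, subject to

$$\kappa_0\le\kappa\le\sqrt n,\qquad\kappa^{-\gamma/(24p)}\le\varepsilon\le1/2,\tag{3}$$

where $\kappa_0$ is sufficiently large.

Let $y''$ be the empirical measure of $m=\lceil\varepsilon^4n\rceil$ randomly chosen photons and $y'$ that of the others. A prime refers to the pilot run, i.e. the iteration with data $y'$. Writing $k^+=k+\lceil\varepsilon^2k\rceil$, we define

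$$\bar f_j=D(x'_j,x'_{j+1})+\big\langle r'_j,P_{M_j}(Ax'_j-y'')\big\rangle,\qquad K=\arg\min_{\kappa\le k\le n}\sum_{j=\kappa}^{k-1}\bar f_j,\qquad\hat k=K^+ .\tag{4}$$

The reconstruction is the iterate $x_{\hat k}$ computed from all the data. Neither an inversion of $A$ nor a trace is required.

For the analysis we set

$$s_L=\sqrt{L^d/n},\qquad\sigma_k=s_{L_k},\qquad V_k=k\sigma_k^2 .$$

The quantity $V_k$ will play the role of the variance. The sequence $\sigma_k$ is non-decreasing, $V_{2k}\le4V_k$, and $L_k\ge k^{1/(3p)}$ for $k\le n$. Moreover, for every density $x$,

$$L_k^{-2p}=\max\{1/k,\sigma_k^2\},\qquad L_k^{-p}\|x-x^*\|_1\le2\sqrt{D(x^*,x)/k}+2\sigma_k,\tag{5}$$

where the second relation follows from the first and Pinsker's inequality. From (3) we get $n^{7/8}\le m\le n/2$ and $\varepsilon^2\kappa\ge\sqrt\kappa$. *With high probability* means with probability at least $1-C\exp(-\kappa^c)$.

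We use the following standard facts (see Chapter 2 in [17]). Both $B$ and $H^p$ are algebras embedded in $C(\mathbb T)$. In both, $\|\Phi(f)\|\le C\|f\|$ on bounded sets when $\Phi$ is smooth and $\Phi(0)=0$. Furthermore, for $M\ge1$ and $q=2,\infty$,

$$\|P_Mf\|_B\le C\min\{\|f\|_B,M^p\|f\|_2\},\qquad\|f-P_Mf\|_q\le CM^{d-d/q-p}\|f\|_B,\tag{6}$$

and $\|v\|_\infty\le CM^{d/2}\|v\|_2$ for $v$ in the range of $P_M$. By (A2), $\|A\lambda\|_B\le C\|\lambda\|_1$ for every measure $\lambda$. Hence $y^*$ and $\mu_k$ are bounded in $B$, together with their reciprocals and logarithms.

We measure the noise through the norms

$$|f|_L=\|f\|_2+L^{-p}\|f\|_B,$$

which satisfy $|hf|_L\le C\|h\|_B|f|_L$. We call $L$ *admissible* if $\kappa^{1/(4p)}\le L\le n^{3/(4d)}$. This includes every value between $L_k$ and $CL_k^2$ when $k\ge\sqrt\kappa$. A signed measure $\zeta$ has *size* $\eta$ if

$$|\langle\zeta,f\rangle|\le C\eta\,s_L|f|_L\qquad\text{for all } f\in B\text{ and all admissible }L .$$

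**Lemma 2.** *With high probability, $y-y^*$ and $y'-y^*$ have size 1, and $y-y'$ has size $\varepsilon^2$.*

PROOF. Let $\zeta$ be the centered empirical measure of $N$ photons, $n^{7/8}\le N\le n$. As $y-y'=(m/n)(y''-y')$, it suffices to prove $|\langle\zeta,f\rangle|\le C\sqrt{L^d/N}\,|f|_L$. We may round $L$ down to a power $2^l$.

Take a periodized Daubechies basis of regularity larger than $p$, and let $\Psi_i$ be its $O(2^{id})$ elements of level $i$. Then $\|\psi\|_\infty\le C2^{id/2}$ on $\Psi_i$ and $\sum_{\psi\in\Psi_i}|\langle f,\psi\rangle|\le C2^{i(d/2-p)}\|f\|_B$ (see Chapter 4 in [18]). In particular, the expansion of $f$ converges uniformly. By Bernstein's inequality, $|\langle\zeta,\psi\rangle|$ exceeds

$$t_i(u)=C\big(\sqrt{u/N}+2^{id/2}u/N\big)$$

with probability at most $2e^{-u}$. Put $u_i=2d(i-l)_+$ and $W^2=\sum_i\sum_{\psi\in\Psi_i}(|\langle\zeta,\psi\rangle|-t_i(u_i))_+^2$. Since $t_i$ is subadditive and $L^d\le N$,

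$$\mathbb E W^2\le C\sum_i2^{id}e^{-u_i}\Big(\frac1N+\frac{2^{id}}{N^2}\Big)\le\frac{CL^d}N,$$

$$|\langle\zeta,f\rangle|\le W\|f\|_2+C\|f\|_B\sum_{i>l}t_i(u_i)2^{i(d/2-p)}\le\big(W+C\sqrt{L^d/N}\big)|f|_L .$$

So $Z=\sup_{|f|_L\le1}|\langle\zeta,f\rangle|$ satisfies $\mathbb EZ\le C\sqrt{L^d/N}$. On this ball $\int f^2y^*\le C$, and $\|f\|_\infty\le CL^d$ by (6). Talagrand's inequality (see Chapter 3 in [18]) then gives

$$Z\le2\,\mathbb EZ+C\sqrt{u/N}+CL^du/N$$

with probability at least $1-e^{-u}$. We take $u=L^{d/12}$, for which $u\le L^d$ and $L^du^2\le N$, and we sum the exceptional probabilities over $l$. $\square$

In the object space we use, for $L\ge1$ and $u\in C(\mathbb T)$, the norm

$$[u]_L=\inf\{\|w\|_2+L^p\|h\|_\infty:\ u=A^Tw+h\}.$$

It contains the back-projected noise and it is stable under products, which allows us to handle the multiplicative form of the iteration.

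**Lemma 3.** *The following bounds hold, with constants independent of $L$.*

*(a) $\|u\|_\infty\le C[u]_L$, and $|\langle\lambda,u\rangle|\le(\|A\lambda\|_2+L^{-p}\|\lambda\|_1)[u]_L$ for every measure $\lambda$.*

*(b) $[uv]_L\le C[u]_L[v]_L$. For a fixed $\Phi\in C_c^\infty(\mathbb R)$ with $\Phi(0)=0$, $[\Phi(u)]_L\le C[u]_L$ as long as $[u]_L$ is bounded.*

*(c) If $\zeta$ has size $\eta$ and $L$ is admissible, then $[A^T(f\zeta)]_L\le C\eta s_L\|f\|_B$.*

PROOF. By (A3) and duality, $A^T:L^2\to H^p$ is bounded and has a bounded right inverse. Thus $\|u\|_\infty\le C[u]_L$. The norm dual to $[\cdot]_L$ is $\max\{\|A\lambda\|_2,L^{-p}\|\lambda\|_1\}$, which proves (a).

For (b), write $u=u_1+h$ and $v=v_1+\tilde h$ with $u_1,v_1\in H^p$. We estimate $u_1v_1$ and $\Phi(u_1)$ in $H^p$, and the remainders $uv-u_1v_1$ and $\Phi(u)-\Phi(u_1)$ in the uniform norm.

For (c), if $\lambda$ is in the dual unit ball then $|A\lambda|_L\le C$. Hence $|\langle\lambda,A^T(f\zeta)\rangle|=|\langle\zeta,fA\lambda\rangle|\le C\eta s_L\|f\|_B$. $\square$

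The values of $g_j$ lie in a fixed compact subset of $(-1,\infty)$, and $\phi(t)/t$ is smooth and vanishes at 0. Therefore, if $\xi$ has size 1 and $L$ is admissible,

$$[g_j]_L+[\log(1+g_j)]_L\le C(\|e_j\|_2+s_L),\qquad[\phi(g_j)]_L\le C(\|e_j\|_2+s_L)^2.\tag{7}$$

The next two results are deterministic, and $y$ may be any probability measure, including $y^*$. The first is a noisy version of the classical monotonicity of the RL error [8, 19].

**Lemma 4.** *If $\xi$ has size 1, $\ell\ge\sqrt\kappa$ and $0\le i\le k\le i+\ell$, then*

$$D_k+c\sum_{j=i}^{k-1}\|e_j\|_2^2\le D_i+C\sqrt{V_\ell(D_i+V_\ell)}.$$

*For exact data the last term can be omitted.*

PROOF. Write $1+g_j=q_j+G_j$, with $q_j=A^T(y^*/\mu_j)$ and $G_j=A^T(\xi/\mu_j)$. Then $\|q_j-1\|_\infty\le C\|e_j\|_2$, and $\|G_j\|_\infty\le C\sigma_\ell$ by Lemma 3. As $q_j$ and $q_j+G_j$ are bounded away from zero,

$$\log(1+g_j)\ge\log q_j+G_j-C\sigma_\ell(\|e_j\|_2+\sigma_\ell).$$

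Jensen's inequality gives $\langle x^*,\log q_j\rangle\ge D(y^*,\mu_j)\ge c\|e_j\|_2^2$, which settles the exact case. Since $\langle\xi,1\rangle=0$,

$$|\langle x^*,G_j\rangle|=|\langle\xi,e_j/\mu_j\rangle|\le C\sigma_\ell\big(\|e_j\|_2+L_\ell^{-p}\|x_j-x^*\|_1\big).$$

By (5) and Young's inequality,

$$D_{j+1}-D_j+c\|e_j\|_2^2\le C\big(V_\ell+\sqrt{V_\ell D_j}\big)/\ell .$$

By summation, $\bar D=\max_{i\le j\le i+\ell}D_j$ satisfies $\bar D\le D_i+C(V_\ell+\sqrt{V_\ell\bar D})$, and so $\bar D\le C(D_i+V_\ell)$. Summing again with this bound gives the claim. $\square$

We now compare two runs with data $y$ and $\tilde y$, and we put

$$u_j=\log\frac{\tilde x_j}{x_j},\quad J_j=\langle\tilde x_j-x_j,u_j\rangle,\quad\alpha_j=\|\tilde x_j-x_j\|_1,\quad\delta_j=\tilde\mu_j-\mu_j,\quad\rho_j=\|e_j\|_2+\|\tilde e_j\|_2 .$$

Note that $J_j=D(\tilde x_j,x_j)+D(x_j,\tilde x_j)$. The proof below adapts the use of a dual variable, familiar from the Bregman iteration [20], to a method that has such a variable only approximately.

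**Theorem 5. Stability.** *Suppose that $y-y^*$ and $\tilde y-y^*$ have size 1 and that $\zeta=\tilde y-y$ has size $\eta>0$. Then, for $k\ge\sqrt\kappa$,*

$$\max_{j\le k}[u_j]_{L_k}+\Big(\sum_{j<k}J_j\Big)^{1/2}+\Big\|\sum_{j<k}\delta_j\Big\|_2+\sum_{j<k}\rho_j\alpha_j\le Ce^{CV_k}\,\eta\,k\sigma_k .$$

PROOF. Let $L$ be admissible. We have $u_{j+1}-u_j=(1+b_j)(\tilde g_j-g_j)$, where

$$b_j=\int_0^1\frac{dt}{1+g_j+t(\tilde g_j-g_j)}-1,\qquad\tilde g_j-g_j=A^T\frac{\zeta}{\tilde\mu_j}-A^T\frac{\delta_j\,\xi}{\mu_j\tilde\mu_j}-A^T\frac{\delta_j\,y^*}{\mu_j\tilde\mu_j}.$$

By (7) and Lemma 3, $[b_j]_L\le C(\rho_j+s_L)$. Since $\|\delta_j\|_B\le C\alpha_j$, the three terms of $\tilde g_j-g_j$ have norms at most $C\eta s_L$, $Cs_L\alpha_j$ and $C\|\delta_j\|_2$. Replacing $y^*/(\mu_j\tilde\mu_j)$ by $1/y^*$ in the third one costs at most $C\rho_j\alpha_j$. Hence

$$u_{j+1}-u_j=A^T\frac\zeta{\tilde\mu_j}-A^T\frac{\delta_j}{y^*}+\omega_j,\qquad[\omega_j]_L\le C(\rho_j+s_L)(\alpha_j+\eta s_L).\tag{8}$$

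For later use, we note that if $y=y^*$ and $\eta=1$ the term containing $\xi$ is absent. Then $\|\delta_j\|_2\le\min\{C\alpha_j,\rho_j\}$ gives

$$[\omega_j]_L\le C(\rho_j\alpha_j+\rho_js_L+s_L^2).\tag{9}$$

Now take $L=L_k$ and decompose $A^T(\zeta/\tilde\mu_j)+\omega_j=A^T\hat w_j+\hat h_j$, with

$$\|\hat w_j\|_2+L^p\|\hat h_j\|_\infty\le\beta_j:=C\big(\eta\sigma_k+(\rho_j+\sigma_k)\alpha_j\big).$$

Then $u_j=A^Tw_j+h_j$, where $w_0=h_0=0$, $w_{j+1}=w_j-\delta_j/y^*+\hat w_j$ and $h_{j+1}=h_j+\hat h_j$. Set $\|w\|_*^2=\int w^2y^*$ and

$$U_j=\|w_j\|_*^2+L^{2p}\|h_j\|_\infty^2 .$$

Pinsker's inequality gives $\alpha_j^2\le J_j\le\alpha_j\|u_j\|_\infty$, so that $\alpha_j\le C\sqrt{U_j}$. By the data processing inequality,

$$J_j\ge\int\delta_j\log\frac{\tilde\mu_j}{\mu_j}\ge\int\frac{\delta_j^2}{\max\{\mu_j,\tilde\mu_j\}}\ge\int\frac{\delta_j^2}{y^*}-C\rho_j\alpha_j^2 .$$

Moreover $\langle w_j,\delta_j\rangle=J_j-\langle\tilde x_j-x_j,h_j\rangle$. Expanding the square, we obtain

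$$\|w_j-\delta_j/y^*\|_*^2\le\|w_j\|_*^2-J_j+2\alpha_j\|h_j\|_\infty+C\rho_j\alpha_j^2,$$

and therefore

$$U_{j+1}\le U_j-J_j+C(L^{-p}+\rho_j)\alpha_j\sqrt{U_j}+C\beta_j\sqrt{U_j}+C\beta_j^2 .$$

We use Young's inequality, $\alpha_j^2\le J_j$, (5) and $\eta\sigma_k\sqrt{U_j}\le\eta^2V_k+U_j/k$ to get

$$U_{j+1}+\tfrac12J_j\le\big(1+C(\rho_j^2+L^{-2p})\big)U_j+C\eta^2V_k .$$

By Lemma 4 and (5), $\sum_{j<k}(\rho_j^2+L^{-2p})\le C(1+V_k)$. Gronwall's inequality yields

$$\max_{j\le k}U_j+\sum_{j<k}J_j\le Ce^{CV_k}\eta^2k^2\sigma_k^2,$$

which bounds the first two terms of the claim. The Cauchy–Schwarz inequality then bounds $\sum\rho_j\alpha_j$ and $\sum\beta_j$. Finally, $\sum_{j<k}\delta_j/y^*=\sum_{j<k}\hat w_j-w_k$ bounds the third term. $\square$

The next result shows that, after the burn-in, no iterate can be much closer to the object than $V_k$. It will allow us to compare all the estimation errors with the reconstruction error itself.

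**Theorem 6. Noise amplification.** *With high probability, $D_k\ge cV_k$ and $D'_k\ge cV_k$ for all $k\ge\kappa$.*

PROOF. We treat $y$, since for $y'$ only the sample size changes, by a factor at most 2. The set $S=\{x^*\ge1/2\}$ carries at least half of the mass of $x^*$. The entropy bound then gives $|S|\ge2c_0$, with $c_0=e^{-2E}/8$. For any density $x$, Pinsker's inequality and $\log_+t\le(t-1)_+$ give

$$\int_S\Big|\log\frac x{x^*}\Big|\le2\int x^*\Big|\log\frac x{x^*}\Big|\le2D(x^*,x)+2\sqrt{2D(x^*,x)}.\tag{10}$$

*Test functions.* Let $\Lambda=\lceil RL_k\rceil$, where the constant $R\ge1$ will be chosen at the end; until then the constants do not depend on $R$. Divide $\mathbb T$ into $\Lambda^d$ equal cubes. At least $c_0\Lambda^d$ of them satisfy $|S\cap Q|\ge c_0|Q|$, and we keep only these. On each, choose a polynomial $\pi_Q$ of degree at most $\lfloor p\rfloor+1$, with $\sup_Q|\pi_Q|=1$, which is orthogonal in $L^2(S\cap Q)$ to the polynomials of degree at most $\lfloor p\rfloor$. We claim that $\psi_Q=\pi_Q1_{S\cap Q}$ satisfies

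$$\sum_Q|A\psi_Q(z)|\le C\Lambda^{-p},\qquad\|A\psi_Q\|_2\ge c\Lambda^{-p-d/2}.\tag{11}$$

Every $f\in B$ is within $C\Lambda^{-p}\|f\|_B$, in $L^1$, of a piecewise polynomial of degree $\lfloor p\rfloor$ on the grid [21]. Applied to $a(z,\cdot)$, this gives the first bound.

For the second, let $0\le\chi_Q\le1$ be a rescaled copy of a fixed smooth cutoff, supported in $Q$ and equal to 1 on $Q$ outside a set of measure $c_0|Q|/2$. By compactness of the set of normalized polynomials, $|\pi_Q|\ge c$ on $Q$ outside a set of measure $c_0|Q|/4$. Hence $\langle\psi_Q,\chi_Q\pi_Q\rangle\ge c\Lambda^{-d}$, while $\|\chi_Q\pi_Q\|_{H^p}\le C\Lambda^{p-d/2}$. Duality and (A3) conclude.

*Correlation with the noise.* The variable $Y_Q=\langle\xi,A\psi_Q/y^*\rangle$ is an average of $n$ independent terms, which are centered because $\int A\psi_Q=0$. By (11) and $\Lambda^d\le n$,

$$\mathbb EY_Q^2\ge c\Lambda^{-2p-d}/n,\qquad\mathbb EY_Q^4\le3(\mathbb EY_Q^2)^2+C\Lambda^{-2p}n^{-2}\,\mathbb EY_Q^2\le C(\mathbb EY_Q^2)^2 .$$

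Hölder's inequality gives $\mathbb E|Y_Q|\ge c\Lambda^{-p-d/2}n^{-1/2}$. Also, $\mathbb E|Y_Q+t|\ge\mathbb E|Y_Q|/2$ for every real $t$. The function $v_k=\log(x_k^0/x^*)$ on $S$ is deterministic, and therefore

$$T_k=\sum_Q\big|Y_Q+k^{-1}\langle\psi_Q,v_k\rangle\big|$$

has mean at least $3c_1\Lambda^{-p}s_\Lambda$, for a constant $c_1>0$.

By (11), moving one photon changes $T_k$ by at most $C\Lambda^{-p}/n$. McDiarmid's inequality gives $T_k\ge2c_1\Lambda^{-p}s_\Lambda$ except with probability $\exp(-c\Lambda^d)$. So this bound holds with high probability for all $\kappa\le k\le n$. For $k>n$ the grid no longer changes, and (10) with $D_k^0\le E$ gives $|T_k-T_n|\le C/n$, which is negligible with respect to $\Lambda^{-p}s_\Lambda$. Thus $T_k\ge c_1\Lambda^{-p}s_\Lambda$ for all $k\ge\kappa$.

*Conclusion.* Choose the signs in $\psi=\sum\pm\psi_Q$ so that $kT_k=k\langle\xi,A\psi/y^*\rangle+\langle\psi,v_k\rangle$. We have $|\psi|\le1_S$ and $\|A\psi\|_\infty\le C\Lambda^{-p}$. We sum (8) for the pair of data $(y^*,y)$, for which $u_k=\log(x_k/x_k^0)$, and find

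$$\Big\langle\psi,\log\frac{x_k}{x^*}\Big\rangle-kT_k=\sum_{j<k}\Big\langle\xi,\Big(\frac1{\mu_j}-\frac1{y^*}\Big)A\psi\Big\rangle-\Big\langle\frac{A\psi}{y^*},\sum_{j<k}\delta_j\Big\rangle+\sum_{j<k}\langle\psi,\omega_j\rangle.\tag{12}$$

By Lemma 2 at the scale $R\Lambda$, each term of the first sum is at most $CR^{d/2}s_\Lambda\Lambda^{-p}(\rho_j+R^{-p})$ in modulus. By Lemma 3, $|\langle\psi,\omega_j\rangle|\le C\Lambda^{-p}[\omega_j]_\Lambda$, to which (9) applies. Lemma 4 gives $\bar\rho:=k^{-1}\sum_{j<k}\rho_j\le C(k^{-1/2}+\sigma_k)$. Furthermore,

$$\Big\|\sum_{j<k}\delta_j\Big\|_2+\sum_{j<k}\rho_j\alpha_j\le Ck\sigma_k\le CR^{-d/2}ks_\Lambda .$$

This is Theorem 5 when $V_k\le1$. When $V_k>1$, the l.h.s. is at most $3k\bar\rho\le Ck\sigma_k$. So the r.h.s. of (12) is bounded in modulus by

$$Ck\Lambda^{-p}s_\Lambda\big(R^{d/2-p}+R^{-d/2}+R^{d/2}\bar\rho+s_\Lambda\big).$$

Choosing first $R$ and then $\kappa_0$ large, we make this at most $kT_k/2$. By (10) and (5),

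$$D_k+\sqrt{D_k}\ge ckL_k^{-p}\sigma_k=c\max\{\sqrt{V_k},V_k\},$$

which implies the claim. $\square$

We can now show that the estimator in (4) compares any two pilot iterates in its range with a small relative error.

**Theorem 7. Accuracy.** *With high probability, for all $\kappa\le i\le k\le n$,*

$$\Big|\sum_{j=i}^{k-1}\bar f_j-(D'_k-D'_i)\Big|\le\varepsilon\,(D'_i+D'_k).$$

PROOF. All quantities refer to the pilot run, and we omit the single primes. Fix $\kappa\le j<n$ and put $L=L_j$, $M=M_j$, so that

$$M^{d/2}L^{-d}=M^{d/2-p}L^p=L^{-\gamma}.$$

Let $\tau_j=\|e_j\|_2+\sigma_j+\sqrt{D_j/j}$. By (5), $\|x_j-x^*\|_1\le2L^p\tau_j$. Theorem 1 gives

$$\bar f_j-(D_{j+1}-D_j)=\langle y^*-y'',P_Mr_j\rangle-\langle r_j,e_j-P_Me_j\rangle-\langle x^*-x_j,\phi(g_j)\rangle.\tag{13}$$

We bound each of the three terms by $C\varepsilon^{-2}L^{-\gamma/2}\tau_j^2$.

For the first, let $v=P_Mr_j$. Since $|P_Mf|_M\le C\|f\|_2$, duality and Lemma 2 give

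$$\|v\|_2\le C(\|e_j\|_2+s_M)\le C(M/L)^{d/2}\tau_j .$$

Also, $\|v\|_\infty\le CM^{d/2}\|v\|_2$ and $M^dL^\gamma\le L^{2d}\le m$. The function $v$ is independent of $y''$. By Bernstein's inequality, except with conditional probability $2\exp(-L^\gamma)$,

$$|\langle y^*-y'',v\rangle|\le C\|v\|_2\sqrt{L^\gamma/m}\le C\varepsilon^{-2}L^{-\gamma/2}\tau_j^2,$$

where we used $m^{-1/2}\le\varepsilon^{-2}L^{-d/2}\sigma_j$. This holds with high probability for all $j$ simultaneously.

For the second, (6) shows that $f=(e_j-P_Me_j)/\mu_j$ satisfies $\|f\|_B\le CL^p\tau_j$ and $\|f\|_2\le CL^{-\gamma}\tau_j$. Lemma 2 at the scale $L^{1+\gamma/p}$ gives

$$|\langle\xi-e_j,f\rangle|\le C\big(\sigma_jL^{\gamma d/(2p)}+\|e_j\|_2\big)L^{-\gamma}\tau_j\le CL^{-\gamma/2}\tau_j^2 .$$

The third is at most $C\tau_j^3$, by Lemma 3(a) and (7), so it suffices to show that $\tau_j\le CL^{-p/2}$. By Lemma 4 and (5), $\sigma_j^2+D_j/j\le CL^{-2p}$, and $\|e_l\|_2^2\le CL^{-2p}$ for some $l<j$. The log-likelihood $\langle y,\log\mu_j\rangle$ is non-decreasing along the iteration. Therefore

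$$D(y^*,\mu_j)\le D(y^*,\mu_l)+\langle\xi,\log(\mu_j/\mu_l)\rangle\le CL^{-2p}+C\sigma_j\le CL^{-p},$$

and $\|e_j\|_2\le CL^{-p/2}$, as required.

We now sum (13) over $i\le j<k$. By Lemma 4 with $\ell=k$ and by Theorem 6, both $\sum\|e_j\|_2^2$ and $\max(D_j+V_j)$ are at most $C(D_i+V_k)\le C(D_i+D_k)$. The total error is thus at most

$$C\varepsilon^{-2}\sum_{j=i}^{k-1}j^{-\gamma/(6p)}\Big(\|e_j\|_2^2+\frac{D_j+V_j}j\Big)\le C\varepsilon^{-2}\kappa^{-\gamma/(6p)}(D_i+D_k).$$

By (3) the coefficient is at most $C\varepsilon\kappa^{-\gamma/(24p)}\le\varepsilon$. $\square$

The stability estimate lets us pass from the pilot run to the full data, and this gives our main result.

**Theorem 8. Oracle inequality.** *Assume (A1)–(A3) with $p>d$, and let $\kappa,\varepsilon$ satisfy (3). For every density $x^*$ with $\int x^*\log x^*\le E$, with probability at least $1-C\exp(-\kappa^c)$, the error $D_k$ attains its minimum over $k\ge0$ at some $k^*$, and the index $\hat k$ in (4) satisfies*

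$$D_{\hat k}\le(1+C\varepsilon)D_{k^*}+C\kappa^2/n .$$

*The last term can be omitted when $k^*\ge\kappa$.*

PROOF. We work on the events of Lemma 2 and Theorems 6 and 7. We first show that, for $k\ge\kappa$,

$$D_{k^+}\le(1+C\varepsilon)D'_k,\qquad D'_{k^+}\le(1+C\varepsilon)D_k,\tag{14}$$

where $C$ also depends on an upper bound for $V_k$. By symmetry it suffices to prove the first inequality.

Let $\ell=k^+-k$. Then $\sqrt\kappa\le\ell\le2\varepsilon^2k$, and $V_\ell\le2\varepsilon^2V_k\le C\varepsilon^2D'_k$. Lemma 4 gives

$$\max_{k\le j\le k^+}D'_j\le(1+C\varepsilon)D'_k,\qquad\sum_{k\le j<k^+}\|e'_j\|_2^2\le CD'_k .$$

We apply Theorem 5 to $(y,y')$ up to the index $2k$, with $\eta=\varepsilon^2$. Writing $L=L_{2k}$, we obtain

$$\max_{j\le2k}[u_j]_L^2+\sum_{j<2k}J_j\le C\varepsilon^4kD'_k .$$

By averaging, there is $j\in[k,k^+)$ with both $\|e'_j\|_2^2\le CD'_k/(\varepsilon^2k)$ and $J_j\le C\varepsilon^2D'_k$. For this $j$, Lemma 3(a) and (5) give

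$$D_j-D'_j=\langle x^*-x'_j,u_j\rangle+D(x'_j,x_j)\le C\varepsilon^{-1}\sqrt{D'_k/k}\,[u_j]_L+J_j\le C\varepsilon D'_k .$$

Lemma 4, applied to the full run from $j$ to $k^+$, now proves (14).

By Theorem 6, $D_k\to\infty$, so a minimizer $k^*$ exists, and $D_{k^*}\le E$. Put $k_1=\max\{k^*,\kappa\}$. If $k^*<\kappa$, Lemma 4 with $\ell=\kappa$ gives

$$D_{k_1}\le(1+\varepsilon)D_{k^*}+CV_\kappa/\varepsilon\le(1+\varepsilon)D_{k^*}+C\kappa^2/n .$$

In both cases $D_{k_1}\le C$. Hence $V_{k_1}\le C$ and $k_1^+\le Cn^{2p/(2p+d)}\le n$. The definition of $K$, Theorem 7 and (14) yield

$$D'_K\le\frac{1+\varepsilon}{1-\varepsilon}D'_{k_1^+}\le(1+C\varepsilon)D_{k_1}.$$

In particular $V_K\le CD'_K\le C$. So (14) applies at $K$, and $D_{\hat k}\le(1+C\varepsilon)D_{k_1}$. $\square$

For a fixed non-constant object, the remainder disappears in the limit.

**Theorem 9. Asymptotic optimality and regularization.** *Assume (A1)–(A3) with $p>d$, and let $x^*$ be a fixed density of finite entropy. Let $n\to\infty$ with $\kappa\to\infty$, $\kappa=o(\log n)$ and $\varepsilon=\kappa^{-\gamma/(24p)}$. Then $D(x^*,x_{\hat k})\to0$ in probability. If $x^*$ is not constant, then also*

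$$\frac{D(x^*,x_{\hat k})}{\inf_{k\ge0}D(x^*,x_k)}\to1\quad\text{in probability.}$$

PROOF. We start from the ratio. By (A1), $\|e_k\|_1\le(1-a_0)\|x_k-x^*\|_1$. With $G_k$ as in Lemma 4,

$$\|x_{k+1}-x_k\|_1\le\|e_k\|_1+\|G_k\|_\infty\le\|e_k\|_1+C\sigma_\kappa .$$

Hence $\|x_{k+1}-x^*\|_1\ge a_0\|x_k-x^*\|_1-C\sigma_\kappa$. For $k\le\kappa$ it follows that

$$\sqrt{2D_k}\ge a_0^\kappa\|1-x^*\|_1-C\kappa\sigma_\kappa=n^{-o(1)}.$$

So either $k^*\ge\kappa$, or $\kappa^2/n=o(D_{k^*})$. In both cases Theorem 8 gives the limit.

It remains to show that $D_{k^*}\to0$. For fixed $k$, Theorem 5 gives $|D_k-D_k^0|\le C\kappa\sigma_\kappa\to0$, so it is enough that $\inf_kD_k^0=0$. By Lemma 4, $\sum\|e_j^0\|_2^2<\infty$, and thus $k\|e_k^0\|_2^2\to0$ along a subsequence. Since $g_j^0=-A^T(e_j^0/\mu_j^0)$, we have

$$\|\log x_k^0\|_{H^p}\le C\sum_{j<k}\|e_j^0\|_2\le C\sqrt k .$$

By (A3), along the subsequence $x_k^0\to x^*$ weakly as measures and $\langle x_k^0-x^*,\log x_k^0\rangle\to0$. Therefore

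$$D_k^0=\int x^*\log x^*-\int x_k^0\log x_k^0+o(1),$$

and this tends to 0 by the lower semicontinuity of the entropy. $\square$

## 3. Comparison with the predictive risk

In this section we ask whether the same accuracy could be reached by minimizing the predictive error, which is the aim of cross validation and of predictive risk estimators. The experiments in [15] suggest a negative answer for the Landweber method. For RL, we prove that even the exact minimization of the predictive error is not enough.

**Theorem 10. Suboptimality of predictive rules.** *Let $A$ be a convolution satisfying (A1)–(A3) with $p>d$. There are $c>0$ and objects $x^*$, depending on $n$ and with values in $[1/2,3/2]$, with the following property. If a data-dependent index $k_n$ satisfies*

$$\frac{D(y^*,Ax_{k_n})}{\inf_kD(y^*,Ax_k)}\to1\quad\text{in probability,}$$

*then $D_{k_n}\ge\inf_kD_k+c$ with probability tending to one.*

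For these objects $\inf_kD_k\le1$, so the loss is a factor of at least $1+c$. On the other hand, Theorem 8 with the parameters of Theorem 9 gives $D_{\hat k}-\inf_kD_k\to0$ in probability.

PROOF. Let $\nu=\lceil n^{1/(2p+d)}\rceil$, so that $s_\nu\asymp\nu^{-p}$. We take $\psi(\theta)=\cos(2\pi\nu\theta_1)$ and $x^*=1+\beta\psi$, with a small constant $\beta\in(0,1/2]$. The function $A\psi$ is a sinusoid of amplitude $\asymp\nu^{-p}$. We use the results of Section 2 with $\kappa=\lceil\log n\rceil$, and all limits are in probability.

*Comparison with the flat object.* We have

$$|\langle A\psi,f\rangle|\le C\min\{\nu^{-p}\|f\|_2,\nu^{-2p}\|f\|_B\}.$$

Moreover $\nu^{-p}\le Cs_L$ for $L\ge\nu$, and $\nu^{-2p}\le Cs_LL^{-p}$ for $L\le\nu$. So $y-1=\xi+\beta A\psi$ has size 1. Since $A1=1$, the relations (5), (7) and Lemma 4 also apply with the object 1. Writing $\Delta_k=D(1,x_k)$, we obtain for $k\ge\kappa$

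$$\max_{j\le k}\Delta_j+\sum_{j<k}\|\mu_j-1\|_2^2\le CV_k,\qquad\|x_k-1\|_1\le CL_k^p\sigma_k.\tag{15}$$

In the proof of Theorem 6 we now have $S=\mathbb T$. The function $v_k$ can be replaced there by $\log x_k^0$, which is also deterministic and bounded in $L^1$. Using (10) with 1 in place of $x^*$, that proof gives $\Delta_k\ge cV_k$ for $k\ge\kappa$, with high probability.

For a constant $R\ge1$, (7) and (15) give $[\log x_k]_{RL_k}\le CR^{d/2}k\sigma_k$. By Lemma 3(a),

$$cV_k\le\Delta_k\le\langle x_k-1,\log x_k\rangle\le CR^{d/2}k\sigma_k\big(\|\mu_k-1\|_2+R^{-p}\sigma_k\big).$$

Taking $R$ large, we get $\|\mu_k-1\|_2\ge c\sigma_k$. Also,

$$|\langle A\psi,\mu_k-1\rangle|\le C\nu^{-2p}\|x_k-1\|_1\le C\sigma_k^2.\tag{16}$$

None of these constants depends on $\beta$. Since $e_k=\mu_k-1-\beta A\psi$, we can fix $\beta$ so small that

$$\|e_k\|_2^2\ge\|e_0\|_2^2+c\sigma_k^2\qquad\text{for all }k\ge\kappa.\tag{17}$$

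*The predictive choice makes no progress.* By assumption, $D(y^*,\mu_{k_n})\le(1+o(1))D(y^*,\mu_0)\to0$. As $\mu_{k_n}$ is bounded in $B$, it tends to 1 uniformly by (6), and so does $y^*$. Both divergences are then equivalent to half the squared $L^2$ distance. Hence $\|e_{k_n}\|_2^2\le(1+o(1))\|e_0\|_2^2$.

By (17), either $k_n<\kappa$ or $\sigma_{k_n}=o(s_\nu)$. In both cases $V_{\max\{k_n,\kappa\}}\to0$. So $\Delta_{k_n}\to0$ by (15), and $\|\log x_{k_n}\|_1\to0$ by (10). It follows that $D_{k_n}=D_0+o(1)$.

*A better iterate exists.* Let $k=\lceil t\nu^{2p}\rceil$ with a constant $t\in(0,1)$. Then $V_k\le Ct^{1+d/(2p)}$, and $\|x_j-1\|_1\le C\sqrt t$ for $j\le k$. With $f_j=(1/\mu_j-1)A\psi$, we have

$$\langle\psi,\log(1+g_j)\rangle=\beta\|A\psi\|_2^2+\langle\xi,A\psi\rangle-\langle\mu_j-1,A\psi\rangle+\langle\xi,f_j\rangle-\langle e_j,f_j\rangle-\langle\psi,\phi(g_j)\rangle .$$

The first term is at least $c\beta\nu^{-2p}$. The second is centered with standard deviation $O(\nu^{-p}n^{-1/2})=o(\nu^{-2p})$. The third and the fourth are $O(\sqrt t\,\nu^{-2p})$, by the first inequality in (16) and by $|f_j|_\nu\le C\sqrt t\,\nu^{-p}$. By Lemma 3(a) and (7), the last two are bounded by

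$$C\nu^{-p}\big(\|e_j\|_2+\|\mu_j-1\|_2+s_\nu\big)^2,$$

whose sum over $j<k$ is $O(\nu^{-p})$. Therefore

$$D_k=D_0+\Delta_k-\beta\langle\psi,\log x_k\rangle\le D_0+Ct^{1+d/(2p)}+Ct^{3/2}-c\beta^2t+o(1).$$

For small $t$ this is below $D_0$ by a positive constant. $\square$

## 4. Conclusion

We have shown that, for a periodic and strictly positive blur of known order $p>d$, the photon counts suffice to find an RL iterate whose Kullback–Leibler reconstruction error is asymptotically the smallest possible, for every non-constant object of finite entropy. For convolutions, no rule that is uniformly optimal for the predictive error satisfies the corresponding uniform inequality (1).

The rule minimizes the estimated error along a whole pilot run, since we do not know that the error curve has a single local minimum. The exponents in (3) are not optimized and are not meant as practical settings, and we have not tested the rule numerically. Gaussian and band-limited point spread functions, the Radon transform and other loss functions are not covered by our results.
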